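\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\xok}{x^{\rm ok}}
\newcommand{\xko}{x^{\rm ko}}
\newcommand{\xh}{\hat{x}}
\newcommand{\xhok}{\hat{x}^{\rm ok}}
\newcommand{\xhko}{\hat{x}^{\rm ko}}
\newcommand{\covok}{\mathbf{\Sigma}^{\rm ok}}
\newcommand{\covko}{\mathbf{\Sigma}^{\rm ko}}
\newcommand{\Gauss}[2]{\mathcal{G}\left(#1,#2\right)}
\newcommand{\DKL}[2]{\mathcal{D}_{\rm KL}\left(#1\Vert#2\right)}
\newcommand{\tmax}{\theta_{\max}}

\title{Critical Distortion in Anomaly Detection on Compressed Data:
Non-Gaussian Sources and an Area Law for Gaussian Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

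\begin{document}
\maketitle

\begin{abstract}
A compressor tuned to a normal source can hide anomalies. Marchioni et al.\ proved this for a Gaussian normal source and a white Gaussian anomaly of the same energy: at some critical level of squared-error distortion, optimal compression makes their average coding rates equal. We remove each of the two distributional assumptions in turn.

First, the white anomaly has a critical level for every zero-mean normal source with non-white covariance, provided that the relative entropy of the anomaly with respect to that source is finite. Second, for a nonsingular Gaussian normal source, the difference in coding rate integrated over the water level equals a quarter of the difference in energy. Hence every anomaly of equal energy, Gaussian or not, has a critical level. For nonsingular non-white Gaussian sources we also show that the critical level of the white anomaly is unique, give it in closed form, and bound its displacement under random anomalies.
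\end{abstract}

\section{Introduction}

In many monitoring systems, sensor readings are compressed before any device has a chance to inspect them. The compressor is designed for the signals that the plant normally produces. A detector placed downstream often knows nothing about possible faults, and judges a reading by how costly it is to describe with the normal model. Such a detector needs normal and anomalous signals to have different costs after compression.

Marchioni, Enttsel, Mangia, Rovatti and Setti \cite{Marchioni} measured this difference by a quantity $\zeta$ and found that it can vanish. Their Theorem~1 takes a Gaussian normal source, its rate-distortion optimal encoder, and a white Gaussian anomaly of the same energy. It shows that $\zeta=0$ for at least one distortion at which the rate is still positive. The proof reads two signs off the reverse water-filling formulas. It leaves open whether the effect depends on the normal source being Gaussian, whether it depends on the anomaly being white, and how many critical levels there are. The sequel \cite{RDD} designs encoders that trade rate and distortion for distinguishability, and its theory is again Gaussian.

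Testing under a rate constraint was studied in \cite{Ahlswede}. There the encoder is chosen to help the test, whereas here it is fixed by a distortion requirement.

Closer to our setting is the theory of mismatched lossy coding \cite{Lapidoth,Dembo,KontoyiannisZamir}, which evaluates a codebook on a source it was not designed for. Gray and Linder \cite{GrayLinder} showed that at high rate the Lagrangian loss of a mismatched entropy-coded quantizer is a relative entropy, under a bounded density ratio. Our low-distortion estimate is of this kind. However, we have to separate rate from distortion with a density ratio that may be unbounded, and we also need the opposite end of the rate-distortion curve.

It is also known that, without compression, anomalous data may be more likely than normal data under the normal model \cite{Nalisnick}, and that differences in entropy can account for this \cite{Caterini}. In our case both sources are fixed, and the order of their scores is reversed by changing only the distortion.

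In this paper we prove the following for sources of equal energy. \textit{i}) The white anomaly has a critical level for every zero-mean normal source with non-white covariance, as long as the relative entropy of the anomaly with respect to it is finite. The optimal encoder is then generally unknown, and the proof works from its optimality conditions alone. \textit{ii}) If the normal source is a nonsingular Gaussian, an area law forces every anomaly to have a critical level. \textit{iii}) If that Gaussian is not white, the white anomaly has exactly one critical level, which is explicit and stable under the random anomaly model of \cite{Marchioni}. For \textit{i}) we write $\zeta$ in a form that does not require the compressed signal to have a density. It agrees with the definition in \cite{Marchioni} whenever the normal source is Gaussian.

Section~\ref{sec:rd} describes the optimal encoder, and Section~\ref{sec:det} defines $\zeta$ and relates it to an actual code. Section~\ref{sec:main} contains results \textit{i}) and \textit{ii}), and Section~\ref{sec:white} contains \textit{iii}). Examples follow in Section~\ref{sec:ex}. All proofs are collected in the Appendix.

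\section{Rate vs. distortion for general sources}
\label{sec:rd}

The normal source emits independent copies of a zero-mean vector $\xok\in\RR^n$ with law $P$ and energy $\Exp\|\xok\|^2=n$. We choose coordinates so that its covariance is $\covok=\diag(\lambda_0,\dots,\lambda_{n-1})$ with $\lambda_0\ge\dots\ge\lambda_{n-1}$. We write $\Gauss{m}{C}$ for a Gaussian law and $\Gamma=\Gauss{0}{I_n}$ for the white one. Throughout we assume $\Gamma\ll P$, that is, $P$-null sets have zero volume. In particular $\lambda_{n-1}>0$. Information is measured in nats.

An encoder is a conditional law $W(\cdot|x)$ of the reconstruction $\xh$, with distortion $D=\Exp\|\xok-\xhok\|^2$. It is optimal at level $\theta>0$ if it minimizes $I(\xok;\xhok)+D/(2\theta)$. It then attains a point of the rate-distortion curve with supporting slope $-1/(2\theta)$. For Gaussian $P$, $\theta$ is the water level of reverse water-filling \cite[Chapter 13]{Cover}.

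For a probability law $Q$ on $\RR^n$ set
\begin{equation*}
Z_{\theta,Q}(x)=\int e^{-\frac{\|x-y\|^2}{2\theta}}Q(\dd y),\qquad
W_{\theta,Q}(\dd y|x)=\frac{e^{-\frac{\|x-y\|^2}{2\theta}}Q(\dd y)}{Z_{\theta,Q}(x)},\qquad
\Phi_\theta(Q)=-\Exp_P\ln Z_{\theta,Q}.
\end{equation*}
The last quantity is finite because $P$ has finite energy. Every encoder of finite distortion satisfies
\begin{equation*}
\Exp_P\DKL{W(\cdot|x)}{Q}+\frac{D}{2\theta}
=\Phi_\theta(Q)+\Exp_P\DKL{W(\cdot|x)}{W_{\theta,Q}(\cdot|x)},
\end{equation*}
and the minimum over $Q$ of the first term is the mutual information. The optimal encoders are therefore, up to $P$-null sets of inputs, the $W_{\theta,Q}$ for which $Q$ minimizes $\Phi_\theta$.

Lemma~\ref{lem:opt} below shows that there is exactly one minimizer $Q_\theta$. We use $W_\theta=W_{\theta,Q_\theta}$, which is defined for every input and so also acts on anomalies. The rate spent on an input $x$ and the distortion it suffers are
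\begin{equation*}
r_\theta(x)=\DKL{W_\theta(\cdot|x)}{Q_\theta},\qquad
d_\theta(x)=\int\|x-y\|^2\,W_\theta(\dd y|x).
\end{equation*}
By the form of $W_\theta$ they satisfy
\begin{equation}
\label{eq:split}
r_\theta(x)+\frac{d_\theta(x)}{2\theta}=-\ln Z_{\theta,Q_\theta}(x).
\end{equation}
Let $\rho(\theta)=\Exp_P\,r_\theta$ and $\delta(\theta)=\Exp_P\,d_\theta$. Finally, let
\begin{equation*}
\tmax=\inf\left\{\theta>0:\ \Exp_P\,e^{v^\top x}\le e^{\theta\|v\|^2/2}\ \text{for all } v\in\RR^n\right\},
\end{equation*}
with $\tmax=\infty$ if $P$ is not sub-Gaussian. Expanding at $v=0$ gives $\tmax\ge\lambda_0\ge1$.

\begin{lemma}
\label{lem:opt}
For every $\theta>0$ the following hold.
\begin{enumerate}[(a)]
\item $\Phi_\theta$ has a unique minimizer $Q_\theta$. It is the law of $\xhok$, and every probability law $Q'$ satisfies
\begin{equation}
\label{eq:kkt}
\Exp_P\left[Z_{\theta,Q'}/Z_{\theta,Q_\theta}\right]\le1 .
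\end{equation}
\item For $Q_\theta$-almost every $y$, the law $P_y$ of $\xok$ given $\xhok=y$ has mean $y$ and covariance at most $\theta I_n$. Hence $\delta(\theta)\le n\theta$, and $Q_\theta$ has zero mean and energy $n-\delta(\theta)$.
\item If $\theta<\tmax$ then $\rho(\theta)>0$. Otherwise $Q_\theta$ is the point mass at $0$.
\item For every law $P'$ of finite energy, $\Exp_{P'}r_\theta$ and $\Exp_{P'}d_\theta$ are finite and continuous in $\theta$.
\end{enumerate}
\end{lemma}

These facts are mostly known, and we prove them in the form we need. The optimality conditions go back to \cite{Csiszar,Rose}. Minimizing $\Phi_\theta$ amounts to fitting a Gaussian mixture by maximum likelihood \cite{Yang}, and \eqref{eq:kkt} is the basic inequality for such fits \cite{LiThesis}. The role of $\tmax$ at zero rate appears in \cite[Theorem 3]{Wang}.

\section{Anomalies and their coding rate}
\label{sec:det}

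An anomaly is a memoryless source $\xko$ of finite energy that replaces $\xok$ at the input of $W_\theta$. We measure its visibility by the change in average coding rate,
\begin{equation}
\label{eq:zeta}
\zeta(\theta)=\Exp\,r_\theta(\xko)-\Exp\,r_\theta(\xok),
\end{equation}
and write $\zeta_I$ when $\xko\sim\Gamma$. A \emph{critical level} is a zero of $\zeta$ in $(0,\tmax)$. This excludes the levels at which nothing is transmitted.

In \cite{Marchioni} the change in coding rate is written with the density of $\xhok$. For non-Gaussian sources $Q_\theta$ is often discrete \cite{Rose}, which is why we use \eqref{eq:zeta}. In the setting of \cite{Marchioni} the two definitions agree, up to the factor $\ln 2$ between nats and bits.

\begin{lemma}
\label{lem:gauss}
Let $P$ be Gaussian, so that $\tmax=\lambda_0$, and let $\theta<\lambda_0$. Let $q_\theta$ be the density of the components of $\xhok$ with $\lambda_j>\theta$. For any anomaly, with $\sigma_j=\Exp[(\xko_j)^2]$,
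\begin{equation}
\label{eq:gzeta}
\zeta(\theta)=\Exp\left[-\ln q_\theta(\xhko)\right]-\Exp\left[-\ln q_\theta(\xhok)\right]
=\frac12\sum_{j=0}^{n-1}\left(\frac{\sigma_j}{\lambda_j}-1\right)\left(1-\frac{\theta}{\lambda_j}\right)_+ .
\end{equation}
\end{lemma}

For general $P$, $\zeta$ is a difference between the sizes of compressed files. This follows from the Poisson representation of Li and El Gamal \cite{LiElGamal}. Draw independent codewords $c_1,c_2,\dots$ from $Q_\theta^{\otimes N}$ and, independently, the arrival times $T_1<T_2<\dots$ of a unit-rate Poisson process. Encode a block $x[1],\dots,x[N]$ by the index
\begin{equation*}
J=\arg\min_j\left\{\ln T_j+\frac1{2\theta}\sum_{t=1}^N\|x[t]-c_j[t]\|^2\right\}.
\end{equation*}
A universal code for the integers describes a large index $J$ with $(1+o(1))\ln J$ nats.

\begin{lemma}
\label{lem:code}
Let $\theta<\tmax$. Given the input block, the $c_J[t]$ are independent with laws $W_\theta(\cdot|x[t])$. For a memoryless input of finite energy, $N^{-1}\ln J\to\Exp\,r_\theta(x[1])$ in probability.

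If both sources have finite fourth moments and $J^{\rm ok},J^{\rm ko}$ come from independent runs, then $\Pr\{J^{\rm ko}>J^{\rm ok}\}$ tends to $1$, $1/2$ or $0$ according to whether $\zeta(\theta)$ is positive, zero or negative. For Gaussian $P$ the same limits hold with the likelihood score $-\sum_t\ln q_\theta(c_J[t])$ in place of $J$.
\end{lemma}

The probability in the lemma is the area under the ROC curve. At a critical level these scores therefore rank long blocks no better than chance. The two compressed laws need not coincide there, and other statistics may still separate them.

\section{Existence of critical levels}
\label{sec:main}

\subsection{Non-Gaussian normal sources}

Our first result keeps the white anomaly and drops the Gaussian model of the normal source.

\begin{theorem}
\label{th:general}
Let $P$ have zero mean and energy $n$. Assume that $K=\DKL{\Gamma}{P}$ is finite and that $\tmax>1$. The latter holds whenever $\covok\ne I_n$, and also whenever $P$ is not sub-Gaussian. Then
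\begin{enumerate}[(a)]
\item $\limsup_{\theta\to0}\zeta_I(\theta)\ge K>0$;
\item there is $\theta_1<\tmax$ such that $\zeta_I(\theta)<0$ for all $\theta\in(\theta_1,\tmax)$.
\end{enumerate}
Consequently the white anomaly has a critical level.
\end{theorem}

No smoothness, independence of components or moment beyond the second is required. The divergence $K$ is finite as soon as $P$ has a density bounded below by $c\,e^{-C\|x\|^a}$ for some positive $a,c,C$. This covers Laplace and Student laws, finite mixtures of nonsingular Gaussians, and any finite-energy signal observed in independent nonsingular Gaussian noise, however weak.

Neither assumption can simply be deleted. For $P=\Gamma$ we have $\tmax=1$ and $\zeta_I\equiv0$. For the singular source $\Gauss{0}{\diag(2,0)}$ we have $K=\infty$, and reverse water-filling gives $\zeta_I=-\frac14(1-\theta/2)<0$ on all of $(0,2)$.

The two signs have different causes. At low distortion the encoder reproduces white noise about as accurately as it reproduces the normal source, and pays for using the wrong model. At high distortion it spends rate mainly on large excursions, which the normal source makes more readily than white noise.

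\subsection{Arbitrary anomalies}

We now keep the normal source Gaussian and let the anomaly be arbitrary. Let $\mu_1>\dots>\mu_m>0$ be the distinct eigenvalues of $\covok$. Let $e_i=\sum_{j:\lambda_j=\mu_i}(\sigma_j-\lambda_j)$ be the excess energy of the anomaly in the $i$-th eigenspace.

\begin{theorem}
\label{th:area}
Let $P$ be a nonsingular Gaussian. Every anomaly of finite energy obeys the area law
\begin{equation}
\label{eq:area}
\int_0^{\lambda_0}\zeta(\theta)\,\dd\theta=\frac14\left(\Exp\|\xko\|^2-\Exp\|\xok\|^2\right).
\end{equation}
If the two energies are equal, the anomaly has a critical level. More precisely:
\begin{enumerate}[(a)]
\item either all $e_i$ vanish and $\zeta\equiv0$, or $m\ge2$ and $\zeta$ takes both signs on $[\mu_m/2,\mu_2]$;
\item $\zeta$ changes sign at most $m-1$ times, and some Gaussian anomaly of equal energy attains this number.
\end{enumerate}
\end{theorem}

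Thus an anomaly that only redistributes energy, and costs more than the normal source at some levels, must cost less at others. It may be non-Gaussian and have nonzero mean. Equality of the energies cannot be dropped, since $\xko\sim\Gauss{0}{\alpha\covok}$ has no critical level when $\alpha\ne1$.

When $m=2$, all equal-energy anomalies with $e_1\neq0$ share the single critical level
\begin{equation}
\label{eq:two}
\theta=\frac{\mu_1\mu_2}{\mu_1+\mu_2}.
\end{equation}
Its ratio to $\mu_2$ can be any number in $(1/2,1)$, so the constants at both ends of the interval in (a) are the best possible.

The principal component compressor tested in \cite{Marchioni} obeys a similar law. Keeping the components with $\lambda_j>\theta$ shifts the mean likelihood score by $\frac12\sum_{\lambda_j>\theta}(\sigma_j/\lambda_j-1)$, whose integral is half the energy difference. That shift is a step function, so it may change sign without vanishing.

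Not every degradation behaves in this way. If white Gaussian noise of variance $\theta$ is added to a non-white Gaussian source, the shift for the white anomaly is $\frac12\sum_j\bigl(\frac{1+\theta}{\lambda_j+\theta}-1\bigr)$. By Jensen's inequality it is positive for all $\theta$.

\section{Average and large-window critical levels}
\label{sec:white}

\subsection{The average anomaly}

In the random model of \cite{Marchioni} the average anomalous covariance is $I_n$. For this anomaly and a Gaussian normal source, the critical level can be found exactly. Put
\begin{equation*}
\nu_j=\frac1{\lambda_j}-1,\qquad A_k=\sum_{j<k}\nu_j,\qquad C_k=\sum_{j<k}\nu_j^2,\qquad \beta=\sum_{j:\lambda_j>1}\nu_j^2 .
\end{equation*}

\begin{theorem}
\label{th:white}
Let $P$ be a nonsingular Gaussian with $\covok\ne I_n$. The white anomaly has exactly one critical level $\theta^*$, and
\begin{equation}
\label{eq:star}
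\frac{\theta^*}{1-\theta^*}=\max_{1\le k\le n}\frac{A_k}{C_k},\qquad
\frac{\lambda_{n-1}}{1+\lambda_{n-1}}<\theta^*<\frac{\lambda_0}{1+\lambda_0}.
\end{equation}
Moreover, $\zeta_I>0$ on $(0,\theta^*)$, $\zeta_I<0$ on $(\theta^*,\lambda_0)$, and $|\zeta_I(\theta)|\ge\frac\beta2|\theta-\theta^*|$ on $(0,1]$.
\end{theorem}

The upper bound in \cite[Theorem 1]{Marchioni} is at least $1$, while the one in \eqref{eq:star} is below $1$. Neither bound in \eqref{eq:star} can be improved uniformly in $n$. To see this, fix one simple eigenvalue in \eqref{eq:two} and let $n$ grow, so that the other eigenvalue tends to $1$.

\subsection{Random anomalies}

Following \cite{Marchioni}, let $\covko=U\diag(\lambda^{\rm ko})U^\top$. Here $U$ is a Haar orthogonal matrix, and $\lambda^{\rm ko}$ is independent of $U$ and uniform among the nonnegative vectors with sum $n$. Theorem~2 of \cite{Marchioni} concerns the convergence of the entries of $\covko$ to those of $I_n$. The next result controls $\zeta$ itself, at all levels simultaneously and for finite $n$.

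\begin{theorem}
\label{th:random}
Let $P$ be as in Theorem~\ref{th:white}, let $\xko\sim\Gauss{0}{\covko}$, and let $t>0$. With probability at least $1-4/t^2$ over $\covko$,
\begin{equation*}
\sup_{\theta>0}|\zeta(\theta)-\zeta_I(\theta)|\le\frac{t}{2\lambda_{n-1}}.
\end{equation*}
On this event every critical level in $(0,1]$ lies within $\epsilon=t/(\beta\lambda_{n-1})$ of $\theta^*$, and there is at least one such level if $\epsilon<\min\{\theta^*,1-\theta^*\}$.
\end{theorem}

If $\lambda_{n-1}$ stays bounded away from $0$ and $\beta$ grows linearly with $n$, the displacement is $O(1/n)$ in probability.

\section{Numerical examples}
\label{sec:ex}

The following values come from the formulas above and involve no simulation.

\subsection{A Laplace source}

Let $n=1$ and let $P$ have density $e^{-\sqrt2|x|}/\sqrt2$. It has the same covariance as the white anomaly, so a Gaussian model would predict $\zeta_I\equiv0$. In fact $\tmax=\infty$ and $K=2/\sqrt\pi-\frac12\ln(\pi e)\approx0.056$. By Theorem~\ref{th:general}, $\zeta_I$ exceeds $0.05$ at some arbitrarily small levels, is negative at all large levels, and vanishes in between.

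\subsection{Two critical levels}

Let $P=\Gauss{0}{\diag(3/2,1,1/2)}$. The white anomaly has $\theta^*=3/8$. For the equal-energy anomaly with $\sigma=(7/4,1/2,3/4)$,
\begin{equation*}
2\zeta(\theta)=\tfrac16\left(1-\tfrac23\theta\right)_+-\tfrac12(1-\theta)_++\tfrac12(1-2\theta)_+ .
\end{equation*}
This changes sign at $3/11$ and at $6/7$, as often as Theorem~\ref{th:area} allows.

\subsection{Exponential correlation}

The experiments of \cite{Marchioni} use the Gaussian source with covariance entries $\omega^{|j-k|}$, where $0<\omega<1$. The inverse of this matrix is tridiagonal. For $n\ge2$ this gives $\lambda_{n-1}\ge(1-\omega)/(1+\omega)$ and
\begin{equation*}
A_n=\frac{2(n-1)\omega^2}{1-\omega^2},\qquad
C_n=\frac{2(n-1)\omega^2+(4n-6)\omega^4}{(1-\omega^2)^2}.
\end{equation*}
On $(0,\lambda_{n-1}]$ we have $2\zeta_I=(1-\theta)A_n-\theta C_n$. If $2\omega+\omega^2/(n-1)\le1$, the zero of this expression lies in that interval, and hence
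\begin{equation*}
\theta^*=\frac{\delta(\theta^*)}{n}=\frac{(n-1)(1-\omega^2)}{2(n-1)+(n-2)\omega^2}.
\end{equation*}
For $n=32$ and $\omega=0.4$ the critical normalized distortion is about $0.39$.

\section{Conclusion}

Critical distortion levels are not peculiar to a Gaussian source paired with a white anomaly. The white anomaly has one for every normal source that meets the two conditions of Theorem~\ref{th:general}. For a nonsingular Gaussian normal source, every anomaly of equal energy has one, by the area law.

Two cases remain open. We have not treated a non-Gaussian normal source together with an arbitrary anomaly. Theorem~\ref{th:general} also leaves out the non-Gaussian sources with $\tmax=1$, whose covariance is white and whose moment generating function is dominated by that of white noise.

\section*{Appendix}

We use two standard properties of relative entropy \cite[Section 1.4]{DupuisEllis}. It is jointly lower semicontinuous under weak convergence. It also satisfies the Donsker--Varadhan inequality: for every $P'$-integrable $g$,
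\begin{equation}
\label{eq:dv}
\DKL{P'}{P}\ge\Exp_{P'}\,g-\ln\Exp_P\,e^{g}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
(a) A minimizing sequence has a subsequence that converges vaguely to a measure $Q$ of mass at most $1$. The Gaussian kernel vanishes at infinity, so the functions $Z$ converge pointwise. Since $-\ln Z\ge0$, Fatou's lemma shows that $\Phi_\theta(Q)$ is at most the infimum. Thus $Q\ne0$. Its mass is $1$, because otherwise normalizing it would give a value below the infimum.

By strict convexity of $-\ln$, two minimizers have the same $Z$ almost everywhere for $P$, and hence for Lebesgue measure. Taking Fourier transforms shows that they are equal.

Let $R=Z_{\theta,Q'}/Z_{\theta,Q_\theta}$. Comparing $Q_\theta$ with $(1-t)Q_\theta+tQ'$ gives $\Exp_P[t^{-1}\ln(1+t(R-1))]\le0$. For $t\le1/2$ the integrand is at least $-2\ln2$, and it increases to $R-1$ as $t\downarrow0$. This proves \eqref{eq:kkt}.

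Taking for $Q'$ the point mass at $y$, we get
\begin{equation*}
\chi(y):=\Exp_P\left[e^{-\|x-y\|^2/(2\theta)}/Z_{\theta,Q_\theta}(x)\right]\le1\qquad\text{for all }y.
\end{equation*}
The law of $\xhok$ is $\chi(y)Q_\theta(\dd y)$ and has mass $1$. Hence $\chi=1$ almost everywhere for $Q_\theta$, and this law is $Q_\theta$.

(b) Where $\chi(y)=1$, the density of $P_y$ with respect to $P$ is the integrand that defines $\chi(y)$. The inequality $\chi(y+\theta v)\le1$ then reads
\begin{equation}
\label{eq:subg}
\Exp_{P_y}\,e^{v^\top(x-y)}\le e^{\theta\|v\|^2/2}\qquad\text{for all }v.
\end{equation}
Expansion at $v=0$ gives the mean and the bound on the covariance, and therefore $\delta(\theta)\le n\theta$. The mean and energy of $Q_\theta$ follow from $\Exp[\xok|\xhok]=\xhok$.

(c) If $\rho(\theta)=0$, then $\xhok$ is independent of $\xok$, so $\xhok=\Exp[\xok|\xhok]=0$. Now \eqref{eq:subg} at $y=0$ gives $\theta\ge\tmax$. Conversely, let $\theta\ge\tmax$ and let $Q$ be the point mass at $0$. For every $Q'$, Jensen's inequality gives
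\begin{equation*}
\Phi_\theta(Q)-\Phi_\theta(Q')\le\ln\int\Exp_P\,e^{y^\top x/\theta-\|y\|^2/(2\theta)}\,Q'(\dd y)\le0,
\end{equation*}
so $Q=Q_\theta$.

(d) By (b) and Jensen's inequality, for all $s,\theta>0$,
\begin{equation}
\label{eq:dom}
0\le-\ln Z_{s,Q_\theta}(x)\le\frac{\|x\|^2+n}{2s}.
\end{equation}
Let $\theta_k\to\theta>0$. The laws $Q_{\theta_k}$ have energy at most $n$, so they are tight. Suppose that a subsequence converges weakly to $Q$. The kernels converge uniformly in $y$, so $Z_{\theta_k,Q_{\theta_k}}\to Z_{\theta,Q}$ pointwise along it. Fatou's lemma, optimality and dominated convergence give
\begin{equation*}
\Phi_\theta(Q)\le\liminf_k\Phi_{\theta_k}(Q_{\theta_k})\le\lim_k\Phi_{\theta_k}(Q_\theta)=\Phi_\theta(Q_\theta).
\end{equation*}
Hence $Q=Q_\theta$, and $\theta\mapsto Q_\theta$ is weakly continuous. The kernels $\|x-y\|^2e^{-\|x-y\|^2/(2\theta_k)}$ are also bounded and converge uniformly in $y$. So $d_\theta(x)$ is continuous in $\theta$, and by \eqref{eq:split} so is $r_\theta(x)$. Both are nonnegative, and \eqref{eq:split} and \eqref{eq:dom} allow dominated convergence under $P'$.
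\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Put $s_j=(1-\theta/\lambda_j)_+$. Reverse water-filling \cite[Theorem 13.3.3]{Cover} gives $Q_\theta=\Gauss{0}{\diag(\lambda_js_j)}$. Completing the square shows that under $W_\theta(\cdot|x)$ the components are independent with laws $\Gauss{s_jx_j}{\theta s_j}$, as in \cite[Lemma 1]{Marchioni}. The differential entropy of the components with $s_j>0$ does not depend on $x$. Up to additive constants, $r_\theta(x)$ therefore equals $\Exp[-\ln q_\theta(\xh)|x]$, and this in turn equals $\sum_j s_jx_j^2/(2\lambda_j)$. Averaging over the two sources gives \eqref{eq:gzeta}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $\iota(x,y)=-\|x-y\|^2/(2\theta)-\ln Z_{\theta,Q_\theta}(x)$ be the logarithm of the density of $W_\theta(\cdot|x)$ with respect to $Q_\theta$. Condition on the input and put $R(c)=\exp\sum_t\iota(x[t],c[t])$, so that $J$ minimizes $T_j/R(c_j)$.

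By the mapping theorem, the points $(c_j,T_j/R(c_j))$ form a Poisson process whose intensity is the product of $\bigotimes_tW_\theta(\cdot|x[t])$ and Lebesgue measure on $(0,\infty)$. Thus $c_J$ has the stated law, and $T_J/R(c_J)$ is a unit exponential. The variable $\sup_j|\ln(T_j/j)|$ is almost surely finite and its law does not depend on $N$. Hence
\begin{equation*}
\ln J=\sum_{t=1}^N\iota(x[t],c_J[t])+\xi_N,
\end{equation*}
where $\xi_N$ is bounded in probability.

For a memoryless input the summands are independent and identically distributed, with mean $\Exp\,r_\theta(x[1])$. We have $\Exp\,e^{-\iota}=1$, and $\iota\le(\|x\|^2+n)/(2\theta)$ by \eqref{eq:dom}. The summands are therefore integrable, and square integrable if the input has a fourth moment. Under $P$ they are not constant, since $\Exp\,e^{-\iota}=1$ while $\Exp\,\iota=\rho(\theta)>0$. The law of large numbers gives the limit of $N^{-1}\ln J$ and the cases $\zeta\ne0$. The central limit theorem gives the case $\zeta=0$. By Lemma~\ref{lem:gauss}, the same two theorems apply to the quadratic score $-\ln q_\theta$.
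\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
The condition $K<\infty$ implies $\Gamma\ll P$, so Lemma~\ref{lem:opt} applies. Since $\tmax>1$, we have $P\ne\Gamma$ and $K>0$. The function $\zeta_I$ is continuous, so the last assertion follows from (a) and (b).

\medskip
\emph{Step 1: the Lagrangian cost of white noise at low distortion.}
Let $F_{\theta,s}$ be the convolution of $Q_\theta$ with $\Gauss{0}{sI_n}$. Its density is $(2\pi s)^{-n/2}Z_{s,Q_\theta}$. The divergence $H(\theta,s)=\DKL{\Gamma}{F_{\theta,s}}$ is finite by \eqref{eq:dom}, and
\begin{equation}
\label{eq:H}
-\Exp_\Gamma\ln Z_{s,Q_\theta}=H(\theta,s)+\frac n2(1-\ln s).
\end{equation}
Since $\delta(\theta)\le n\theta$, the laws $F_{\theta,s}$ converge weakly to $P$ as $\theta,s\to0$. Lower semicontinuity gives
\begin{equation}
\label{eq:Hlow}
\liminf_{\theta,s\to0}H(\theta,s)\ge K .
\end{equation}

For $\theta<1$ take $Q'=\Gauss{0}{(1-\theta)I_n}$, for which $Z_{\theta,Q'}(x)=\theta^{n/2}e^{-\|x\|^2/2}$. Let $g=\ln(Z_{\theta,Q'}/Z_{\theta,Q_\theta})$. Then $\Exp_\Gamma\,g=H(\theta,\theta)$ by \eqref{eq:H}, and $\Exp_P\,e^g\le1$ by \eqref{eq:kkt}. So \eqref{eq:dv} yields
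\begin{equation}
\label{eq:Hup}
H(\theta,\theta)\le K .
\end{equation}

\medskip
\emph{Step 2: separating rate from distortion.}
Fix $\eta\in(0,1)$ and put $s=\theta/(1-\eta)$. By Jensen's inequality,
\begin{equation*}
\frac{\eta\,d_\theta(x)}{2\theta}\le\ln\int e^{\eta\|x-y\|^2/(2\theta)}\,W_\theta(\dd y|x)
=\ln\frac{Z_{s,Q_\theta}(x)}{Z_{\theta,Q_\theta}(x)} .
\end{equation*}
Averaging over $\Gamma$ and using \eqref{eq:H}, we obtain
\begin{equation*}
\frac{\eta\,\Exp_\Gamma\,d_\theta}{2\theta}\le H(\theta,\theta)-H(\theta,s)+\frac n2\ln\frac1{1-\eta}.
\end{equation*}
By \eqref{eq:Hlow} and \eqref{eq:Hup}, the upper limit of $H(\theta,\theta)-H(\theta,s)$ as $\theta\to0$ is at most $0$. Divide by $\eta$, let $\theta\to0$, and then let $\eta\to0$. This gives $\limsup_{\theta\to0}\Exp_\Gamma\,d_\theta/(2\theta)\le n/2$. Together with \eqref{eq:split}, \eqref{eq:H} and \eqref{eq:Hlow}, it implies
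\begin{equation}
\label{eq:whitelow}
\liminf_{\theta\to0}\left[\Exp_\Gamma\,r_\theta-\frac n2\ln\frac1\theta\right]\ge K .
\end{equation}

\medskip
\emph{Step 3: the normal rate at low distortion.}
Let $V(\theta)=2\theta\Phi_\theta(Q_\theta)$, which is the minimum of $D+2\theta I(\xok;\xhok)$ over all encoders. As a minimum of nonnegative affine functions, $V$ is nonnegative and concave, and $2\rho(\theta)$ is a supergradient at $\theta$. With the law $Q'$ of Step~1, for every $\theta<1$,
\begin{equation*}
\int_0^\theta2\rho(t)\,\dd t=V(\theta)-V(0^+)\le2\theta\Phi_\theta(Q')=n\theta(1-\ln\theta)=\int_0^\theta n\ln\frac1t\,\dd t .
\end{equation*}
Hence there are arbitrarily small $t$ with $\rho(t)\le\frac n2\ln\frac1t$. Evaluating \eqref{eq:whitelow} along them proves (a).

\medskip
\emph{Step 4: the rate of white noise at high distortion.}
Let $1<\theta<\tmax$ and define
\begin{equation*}
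u(y)=\frac{\|y\|^2}{2\theta},\qquad
\bar u=\int u\,\dd Q_\theta=\frac{n-\delta(\theta)}{2\theta},\qquad
\ell(x,y)=e^{x^\top y/\theta-u(y)},\qquad
M(x)=\int\ell(x,y)\,Q_\theta(\dd y).
\end{equation*}
Here $\bar u>0$ because $\rho(\theta)>0$. The density of $W_\theta(\cdot|x)$ with respect to $Q_\theta$ is $\ell/M$. Since $Q_\theta$ has zero mean, Jensen's inequality gives $M\ge e^{-\bar u}$. With $\varphi(t)=t\ln t-t+1\ge0$ it follows that
\begin{equation}
\label{eq:rup}
r_\theta(x)=\frac1{M(x)}\left[\int\varphi(\ell)\,\dd Q_\theta-\varphi(M(x))\right]
\le e^{\bar u}\int\varphi(\ell)\,\dd Q_\theta .
\end{equation}

Fix $y$ and put $b=u(1-1/\theta)\in[0,u]$. Under $\Gamma$, $\ln\ell$ is Gaussian with mean $-u$ and variance $2u/\theta$. So $\Exp_\Gamma\,\ell=e^{-b}$ and $\Exp_\Gamma[\ell\ln\ell]=e^{-b}(u/\theta-b)$, which give
\begin{equation}
\label{eq:phi}
\Exp_\Gamma\,\varphi(\ell)=\frac u\theta\,e^{-b}+1-(1+b)e^{-b}.
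\end{equation}
Comparing power series shows that $e^b-1-b\le\frac b2(e^b-1)$. Therefore $1-(1+b)e^{-b}\le\frac u2(1-e^{-b})$, and
\begin{equation}
\label{eq:phiup}
\Exp_\Gamma\,\varphi(\ell)\le u\max\{1/\theta,1/2\}.
\end{equation}

It remains to bound the normal rate $\rho(\theta)=\int\DKL{P_y}{P}Q_\theta(\dd y)$ from below. We distinguish two cases.

\medskip
\emph{Step 5: the case $\tmax<\infty$.}
The law $P_y$ has mean $y$. Inequality \eqref{eq:dv} with $g(x)=x^\top y/\tmax$ thus gives $\DKL{P_y}{P}\ge\|y\|^2/(2\tmax)$, so that $\rho(\theta)\ge\bar u\,\theta/\tmax$. Combining this with \eqref{eq:rup} and \eqref{eq:phiup},
\begin{equation*}
\frac{\Exp_\Gamma\,r_\theta}{\rho(\theta)}\le e^{\bar u}\,\frac{\tmax}{\theta}\,\max\{1/\theta,1/2\}.
\end{equation*}
By parts (c) and (d) of Lemma~\ref{lem:opt}, $\delta(\theta)\to n$ as $\theta\uparrow\tmax$, so $\bar u\to0$. The right-hand side then tends to $\max\{1/\tmax,1/2\}<1$. This proves (b) in this case.

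\medskip
\emph{Step 6: the case $\tmax=\infty$.}
Let $\theta\ge2$ and put
\begin{equation*}
w(y)=\frac{\|y\|^2}{\theta+\|y\|^2}=\frac{2u}{1+2u},\qquad \bar w=\int w\,\dd Q_\theta>0 .
\end{equation*}
Now $u/\theta\le b$, so \eqref{eq:phi} is at most $1$. Together with \eqref{eq:phiup}, this gives $\Exp_\Gamma\,\varphi(\ell)\le\min\{u/2,1\}\le\frac54w$. By \eqref{eq:rup},
\begin{equation}
\label{eq:heavy}
\Exp_\Gamma\,r_\theta\le\tfrac54\,e^{n/(2\theta)}\,\bar w .
\end{equation}

Fix $y$ and let $z=x^\top y/(\theta+\|y\|^2)$. Lemma~\ref{lem:opt}(b) and the normalization of $P$ give
\begin{equation*}
\Exp_{P_y}z=w,\qquad\Exp_{P_y}z^2\le w,\qquad\Exp_P\,z=0,\qquad\Exp_P\,z^2\le nw/\theta .
\end{equation*}
The function $(e^{4z-2z^2}-1-4z)/z^2$ extends continuously to $z=0$ and tends to $0$ at $\pm\infty$. Hence there is an absolute constant $C>0$ such that $e^{4z-2z^2}\le1+4z+Cz^2$ for all real $z$. Inequality \eqref{eq:dv} with $g=4z-2z^2$ now yields
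\begin{equation*}
\DKL{P_y}{P}\ge2w-\ln(1+Cnw/\theta)\ge(2-Cn/\theta)\,w .
\end{equation*}
So $\rho(\theta)\ge(2-Cn/\theta)\bar w$, which exceeds the right-hand side of \eqref{eq:heavy} for all large $\theta$. This completes the proof of (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:area}]
Integrating \eqref{eq:gzeta} with $\int_0^\infty(1-\theta/\lambda)_+\dd\theta=\lambda/2$ gives \eqref{eq:area}.

Put $\mu_{m+1}=0$ and extend $\zeta$ to $\theta=0$ by continuity. We have
\begin{equation*}
2\zeta(\theta)=\sum_{i=1}^m e_i\,\frac{(\mu_i-\theta)_+}{\mu_i^2}.
\end{equation*}
So $\zeta$ is affine on each interval $[\mu_{i+1},\mu_i]$ and vanishes at $\mu_1$. The linear map
\begin{equation}
\label{eq:tri}
(e_1,\dots,e_m)\mapsto\left(\zeta(\mu_2),\dots,\zeta(\mu_{m+1})\right)
\end{equation}
is triangular with nonzero diagonal, hence bijective.

(a) Suppose that the energies are equal, so that $\sum_ie_i=0$, and that some $e_i$ is nonzero. Then $m\ge2$. The midpoint rule is exact on each interval, and \eqref{eq:area} becomes
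\begin{equation*}
\frac{\mu_1-\mu_2}2\,\zeta(\mu_2)+\sum_{i=2}^m(\mu_i-\mu_{i+1})\,\zeta\left(\frac{\mu_i+\mu_{i+1}}2\right)=0 .
\end{equation*}
All the weights are positive and all the arguments lie in $[\mu_m/2,\mu_2]$. If $\zeta$ did not take both signs there, all these values would vanish. Then $\zeta$ would be zero on $[\mu_2,\mu_1]$. By induction it would vanish at the right endpoint and the midpoint of each lower interval, and so on the whole of it. This contradicts the injectivity of \eqref{eq:tri}.

(b) The sign changes of $\zeta$ are those of the $m$ values in \eqref{eq:tri}, so there are at most $m-1$. For $m=1$ there is nothing more to prove. For $m\ge2$, prescribe values of alternating sign. The integral of $\zeta$ is a combination of them with positive weights, so rescaling the positive ones makes it vanish. By \eqref{eq:area}, the corresponding $e_i$ sum to zero. Multiply them by a small positive constant and spread each evenly over its eigenspace. This gives variances $\sigma_j>0$, and $\Gauss{0}{\diag(\sigma_j)}$ is the required anomaly.
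\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:white}]
By \eqref{eq:gzeta}, $2\zeta_I(\theta)=\sum_j\nu_j(1-\theta/\lambda_j)_+$. For $1\le\theta<\lambda_0$ only indices with $\nu_j<0$ contribute, so $\zeta_I<0$ there. In particular $2\zeta_I(1)=-\beta$.

Let $k_0\ge1$ be the number of eigenvalues above $1$, and let $\theta\in[0,1]$. The indices $j<k_0$ always contribute. For $j\ge k_0$ we have $\nu_j\ge0$, so $\nu_j(1-\theta/\lambda_j)$ is nonnegative while $\lambda_j>\theta$ and nonpositive afterwards. Since $\nu_j(1-\theta/\lambda_j)=(1-\theta)\nu_j-\theta\nu_j^2$, we obtain
\begin{equation}
\label{eq:max}
2\zeta_I(\theta)=\max_{k_0\le k\le n}\left[(1-\theta)A_k-\theta C_k\right].
\end{equation}
Thus $\zeta_I$ is convex on $[0,1]$.

The identity $\nu_j=(1-\lambda_j)+\lambda_j\nu_j^2$ gives
\begin{equation}
\label{eq:Ak}
A_k=\sum_{j<k}(1-\lambda_j)+\sum_{j<k}\lambda_j\nu_j^2 .
\end{equation}
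The first sum is negative for $1\le k<n$ and zero for $k=n$. So $2\zeta_I(0)=A_n>0$. A convex function that is positive at $0$ and negative at $1$ has exactly one zero $\theta^*$ in between, with the stated signs on either side. It lies above the line through $(\theta^*,0)$ and $(1,-\beta/2)$ on $[0,\theta^*]$, and below that line on $[\theta^*,1]$. This proves the lower bound on $|\zeta_I|$.

By \eqref{eq:max}, for $\theta<1$ we have $\zeta_I(\theta)>0$ exactly when $\theta/(1-\theta)<A_k/C_k$ for some $k\ge k_0$. Since $A_k<0$ for $1\le k<k_0$, the formula in \eqref{eq:star} follows.

Finally, by \eqref{eq:Ak}, $A_n/C_n$ is an average of the $\lambda_j$ that gives positive weight to both $\lambda_0$ and $\lambda_{n-1}$. Also $A_k/C_k<\lambda_0$ for $k<n$. Hence $\lambda_{n-1}<\theta^*/(1-\theta^*)<\lambda_0$, which is equivalent to the bounds in \eqref{eq:star}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
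Let $S_k=\sum_{j<k}(\sigma_j-1)$, so that $S_0=S_n=0$, and let $g_\theta(\lambda)=(\lambda-\theta)_+/\lambda^2$. Summation by parts in \eqref{eq:gzeta} gives
\begin{equation*}
2(\zeta-\zeta_I)=\sum_{k=1}^{n-1}S_k\left[g_\theta(\lambda_{k-1})-g_\theta(\lambda_k)\right].
\end{equation*}
The function $g_\theta$ rises to the value $1/(4\theta)$ at $\lambda=2\theta$ and then decreases to $0$. Its variation on $[\lambda_{n-1},\infty)$ is $g_\theta(\lambda_{n-1})$ if $2\theta\le\lambda_{n-1}$, and at most $1/(2\theta)$ otherwise. In both cases it is at most $1/\lambda_{n-1}$. Hence
\begin{equation*}
\sup_\theta|\zeta-\zeta_I|\le\frac{\max_k|S_k|}{2\lambda_{n-1}}.
\end{equation*}

A row $v$ of $U$ is uniform on the sphere, so $\Exp\,v_l^4=3/(n(n+2))$ and $\Exp[v_l^2v_{l'}^2]=1/(n(n+2))$ for $l\ne l'$. Each $\lambda^{\rm ko}_l/n$ has the Beta$(1,n-1)$ law, so $\Exp(\lambda_l^{\rm ko}-1)^2=(n-1)/(n+1)$. Since $\sigma_0-1=\sum_l(\lambda_l^{\rm ko}-1)v_l^2$ for the first row $v$, and the coefficients sum to zero,
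\begin{equation*}
\Exp(\sigma_0-1)^2=\frac{2(n-1)}{(n+1)(n+2)}.
\end{equation*}
The variables $\sigma_j-1$ are exchangeable and sum to zero. This gives
\begin{equation*}
\Exp\,S_k^2=\frac{2k(n-k)}{(n+1)(n+2)},\qquad
\Exp[\sigma_k-1\,|\,\sigma_0,\dots,\sigma_{k-1}]=-\frac{S_k}{n-k}.
\end{equation*}
So $B_k=S_k/(n-k)$ is a martingale for $k<n$, as in sampling without replacement \cite{Serfling}. For $h=\lfloor n/2\rfloor$ we have $\Exp\,B_h^2\le2/n^2$, and Doob's inequality yields
\begin{equation*}
\Pr\left\{\max_{k\le h}|S_k|>t\right\}\le\Pr\left\{\max_{k\le h}|B_k|>t/n\right\}\le\frac2{t^2}.
\end{equation*}
Reversing the order of the coordinates gives the same bound for $k>h$. This proves the first claim.

At a critical level $\theta\le1$, Theorem~\ref{th:white} now gives $\frac\beta2|\theta-\theta^*|\le|\zeta_I(\theta)|\le t/(2\lambda_{n-1})$, that is, $|\theta-\theta^*|\le\epsilon$. If $\epsilon<\min\{\theta^*,1-\theta^*\}$, the same estimates give $\zeta(\theta^*-\epsilon)\ge0\ge\zeta(\theta^*+\epsilon)$, and a zero exists by continuity.
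\end{proof}

\end{document}
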